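\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\ii}{\mathrm i}
\newcommand{\proofend}{\hfill$\square$}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Maximum likelihood and D-optimality for shifted Ornstein-Uhlenbeck sheets measured on arbitrary finite sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial designs are routinely ranked by the determinant of the Fisher information matrix $M$, although the supporting likelihood theory usually restricts the arrangement of the sites. We give a finite sample theory without such restrictions. Let a shifted Ornstein-Uhlenbeck sheet, with covariance parameters in a compact box, be observed on any finite subset of a fixed bounded region of $\mathbb R^d$. The Kullback-Leibler loss of the maximum likelihood estimator has an exponential tail whose constants depend neither on the design nor on its size. Hence maximum likelihood attains, for every function of the parameters, every uniform rate that some estimator attains. Under a uniform prior, the mean of $\frac12\log\det(I+M)$ equals the expected information gain up to a bounded additive error, and it determines the typical volume of the best confidence regions up to a constant factor. These results also hold for Mat\'ern fields of known smoothness. Boundedness of the region is essential: for sheets on the whole of $\mathbb R^d$, $d\ge2$, the worst Kullback-Leibler risk over $n$-point designs has exact order $\log\log n$.
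\end{abstract}

\section{Introduction}
\label{sec:1}

The sites at which a random field is measured may lie on curves, grids or clusters, and a search for an optimal design has to compare all of these. By a design we mean a finite set $\xi=\{x_1,\ldots,x_n\}$ of distinct sites. \citet{BS} computed the Fisher information of a shifted Ornstein-Uhlenbeck (OU) sheet on monotonic sets and studied the resulting D-optimality problem. They pointed out two gaps in the underlying theory. The behaviour of the maximum likelihood (ML) estimator on a general set of sites was left as an open question. Further, the D-criterion is borrowed from uncorrelated experiments, and its use under correlation rests on special cases, approximations and simulations \citep{Abt,Pazman,Zhu}.

For OU sheets on grids, \citet{Ying} proved consistency and asymptotic normality of the ML estimator, and \citet{Vaart} proved its efficiency. For isotropic Mat\'ern fields in dimension at most three, the consistently estimable combination of variance and range was treated by \citet{Zhang} and \citet{KaS}, and with measurement error by \citet{Tang}; see \citet{Bachoc} for a survey. Recently \citet{SW} obtained local asymptotic normality for scale and smoothness on grids. The broadest theory known to us is that of \citet{Castruccio}, which gives efficiency for spectral densities with power-law expansions. It excludes separable models such as the OU sheet. Its general ML theorem assumes that the parameters do not become confounded and that the likelihood has no distant near-maximizers.

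Such assumptions cannot be imposed on all competitors in a design problem. We prove two results that hold uniformly over all designs in a bounded region, for covariance parameters in a compact box.
\begin{itemize}
\item The likelihood ratio statistic and the Kullback-Leibler loss of the ML estimator have exponential tails with design-free constants (Theorem \ref{main}). Thus ML is rate optimal whatever the design (Theorem \ref{compare}).
\item The regularized D-criterion $\frac12\log\det(I+M)$, averaged over the box, measures the information gain and the log-volume of optimal confidence regions with a bounded error (Theorem \ref{dopt}).
\end{itemize}
No identifiability and no growth of the information are assumed. The results concern orders of magnitude. They do not give limit laws, and the constants are not explicit.

The link between local complexity of a model and rates of estimation goes back to \citet{LeCam}. The difficulty is to bound this complexity for all designs at once. We show that any finite set of differences of covariance functions is generated by boundedly many of its own members, with uniformly smooth coefficients. The argument is a uniform version of the Weierstrass division proof of R\"uckert's basis theorem, and it uses a normalization device of \citet{DD}. For the second result we adapt the derivation of Bernstein inequalities from the Noetherian property \citep{FY} and the measurement of balls by flows of vector fields \citep{NSW}.

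Section \ref{sec:2} describes the model, and Section \ref{sec:3} shows that asymptotic normality can fail on a simple design. Sections \ref{sec:4} and \ref{sec:5} state the main results, and Section \ref{sec:6} treats unbounded regions. Planar designs are compared in Section \ref{sec:7}, and Section \ref{sec:8} concludes. All proofs are in the Appendix.

\section{Statistical Model}
\label{sec:2}

Let the design space $\cX\subset\mathbb R^d$ be a compact box, and let
\begin{equation}
Y(x)=\theta+\varepsilon(x),\qquad x\in\cX .
\end{equation}
The trend $\theta\in\mathbb R$ is unknown. The field $\varepsilon$ is centred Gaussian with covariance $K_r$, where $r$ lies in a compact box $\cR\subset\mathbb R^p$. Boxes always have nonempty interior. For the OU sheet
\begin{equation}
\label{ou}
K_r(x,y)=\sigma^2\exp\Big(-\sum_{j=1}^d\alpha_j|x^{(j)}-y^{(j)}|\Big),
\end{equation}
where $r=(\sigma^2,\alpha_1,\ldots,\alpha_d)$, or $r=(\alpha_1,\ldots,\alpha_d)$ if $\sigma$ is known, and $\cR\subset(0,\infty)^p$. In the plane we write $\alpha,\beta$ for $\alpha_1,\alpha_2$.

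We need three properties of \eqref{ou}. Write $F\preceq G$ if the kernel $G-F$ is positive semidefinite, and fix one member $K$ of the family $\{K_r\}$.

\medskip\noindent
{\bf Condition A} \ {\em $K_r(x,y)=\sum_{j=1}^m a_j(r,x,y)g_j(x,y)$, where the $a_j$ are real analytic near $\cR\times\cX^2$ and the $g_j$ are arbitrary real functions.}

\medskip\noindent
{\bf Condition B} \ {\em $K$ is strictly positive definite. There are constants $b$ and $b_\gamma$ such that $K\preceq bK_r$ and $\pm\partial_r^\gamma K_r\preceq b_\gamma K$ for all $r\in\cR$ and all multi-indices $\gamma$, including $\gamma=0$.}

\medskip\noindent
{\bf Condition C} \ {\em There are constants $b,\nu$ such that $e^{\ii\omega^\top(x-y)}K(x,y)\preceq b(1+|\omega|)^\nu K(x,y)$ for all $\omega\in\mathbb R^d$.}

\medskip
The OU sheet satisfies Condition A because
\begin{equation}
\label{split}
e^{-\alpha|u|}=\cosh(\alpha u)-\frac{\sinh(\alpha u)}{u}\,|u|.
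\end{equation}
Its spectral density $f_r(v)$ is proportional to $\sigma^2\prod_j\alpha_j/(\alpha_j^2+v_j^2)$. So $|\partial^\gamma_r f_r|\le b_\gamma f_{r'}$ for all $r,r'\in\cR$, and $f_r(v-\omega)\le b(1+|\omega|)^{2d}f_r(v)$. These bounds give Conditions B and C, even on the whole of $\mathbb R^d$.

Mat\'ern covariances of known smoothness $\mu$ have the same properties when variance and range are the parameters. The Bessel series gives Condition A with $g_1=1$ and $g_2=|x-y|^{2\mu}$, the latter multiplied by $\log|x-y|$ for integer $\mu$. The spectral density, proportional to $\sigma^2\alpha^{2\mu}(\alpha^2+|v|^2)^{-\mu-d/2}$, gives Conditions B and C. Tensor products of such kernels are checked in the same way. The conditions also survive the addition of a nugget $\tau^2\mathbf 1_{\{x=y\}}$ with unknown $\tau^2$ in a compact subinterval of $(0,\infty)$.

For a design $\xi$, let $\Sigma_r$ be the covariance matrix of the observations. Let $\ell(\vartheta)$ be the log-likelihood of $\vartheta=(\theta,r)$, and let $\widehat\vartheta$ be any measurable maximizer over $\mathbb R\times\cR$. The Fisher information matrix on $r$ and the Kullback-Leibler divergence are
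\[
M(\xi,r)=\Big[\tfrac12\tr\big(\Sigma_r^{-1}\,\partial_a\Sigma_r\,\Sigma_r^{-1}\,\partial_b\Sigma_r\big)\Big]_{a,b=1}^p,
\qquad
\KL(\vartheta_0,\vartheta)=\EE_{\vartheta_0}\big(\ell(\vartheta_0)-\ell(\vartheta)\big).
\]
The divergence refers to the whole sample and is not divided by $n$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $\cX$, $\cR$ and the family $\{K_r\}$, and never on $\xi$, $n$ or the true parameter. The same applies to the constants implied by $O(\cdot)$ and $\asymp$.

\section{Motivating example: a grid and a monotonic set}
\label{sec:3}

One might hope that a consistent ML estimator is always asymptotically normal with covariance $M^{-1}$. This fails for the union of the two designs compared by \citet{BS}. In $\cX=[0,2]^2$ put
\[
\xi_m=\big\{0,\tfrac1m,\ldots,1\big\}^2\ \cup\ \big\{(1+k/m^2,\,1+k/m^2):k=1,\ldots,m^2\big\}.
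\]

\begin{prop}
\label{example}
Let the planar OU sheet with known $\sigma$ be observed on $\xi_m$, and let the true value be an interior point $r_0=(\alpha_0,\alpha_0)$ of $\cR$. Then $(\widehat\alpha,\widehat\beta)$ is consistent and
\[
\PP\big(\sqrt m\,|\widehat\alpha-\widehat\beta|>y\big)\le Ce^{-y^4/C},\qquad y\ge0,
\]
while the Cram\'er-Rao variance of $\alpha-\beta$ is at least $c/m$. Hence $\widehat\alpha-\widehat\beta$, divided by its Cram\'er-Rao standard error, does not converge to $\mathcal N(0,1)$ along any subsequence.
\end{prop}

A theorem valid for every design and every parameter value must therefore take another form.

\section{Estimation on an arbitrary design}
\label{sec:4}

\begin{thm}
\label{main}
Assume Conditions A, B and C. For every design $\xi\subset\cX$ and every $\vartheta_0\in\mathbb R\times\cR$, the variable
\[
W:=\sup_{\vartheta\in\mathbb R\times\cR}\Big\{\ell(\vartheta)-\ell(\vartheta_0)+\tfrac12\KL(\vartheta_0,\vartheta)\Big\}
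\]
satisfies $\PP_{\vartheta_0}(W>x)\le Ce^{-x/C}$ for all $x\ge0$. In particular, since $\KL(\vartheta_0,\widehat\vartheta)\le2W$,
\[
\sup_{\xi}\ \sup_{\vartheta_0}\ \EE_{\vartheta_0}\KL(\vartheta_0,\widehat\vartheta)<\infty .
\]
\end{thm}

The absence of a factor $\log n$ matters, because the information on a parameter may grow very slowly. For instance, on grids it is of order $\log n$ for the Mat\'ern range in dimension four \citep{Castruccio}.

Theorem \ref{main} also shows that the likelihood ratio region
\begin{equation}
\cC_x:=\big\{r\in\cR:\ \max_\theta\ell(\theta,r)\ge\ell(\widehat\vartheta)-x\big\}
\end{equation}
has coverage at least $1-Ce^{-x/C}$. So one threshold gives a prescribed confidence level on all designs simultaneously.

\begin{thm}
\label{compare}
Assume Conditions A, B and C. Let $\xi\subset\cX$ be any design, let $\psi$ be any vector-valued Borel function of $\vartheta$, and let $\epsilon,\delta>0$. If some estimator $T$ satisfies $\sup_\vartheta\PP_\vartheta(|T-\psi(\vartheta)|>\epsilon)\le\delta$, then
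\[
\sup_\vartheta\PP_\vartheta\big(|\psi(\widehat\vartheta)-\psi(\vartheta)|>2\epsilon\big)\le C\delta^{1/C}.
\]
The constant does not depend on $\psi$, $\epsilon$ or $\delta$.
\end{thm}

Consider any sequence of designs in $\cX$, not necessarily nested or dense. If $\psi$ can be estimated uniformly consistently, then $\psi(\widehat\vartheta)$ is uniformly consistent. If $a_n(T_n-\psi(\vartheta))$ is bounded in probability uniformly in $\vartheta$ for some estimators $T_n$, then so is $a_n(\psi(\widehat\vartheta)-\psi(\vartheta))$. The remaining parameters need not be identifiable.

\section{Validity of the D-criterion}
\label{sec:5}

Let $\pi$ be the uniform probability measure on $\cR$, and define
\begin{equation}
\Phi(\xi):=\frac12\int_\cR\log\det\big(I+M(\xi,r)\big)\,\pi(\mathrm dr).
\end{equation}
The identity matrix accounts for the knowledge that $r\in\cR$. It cannot be omitted: on equidistant monotonic sets $\det M=0$ \citep{BS}, although such sets may be very informative about one combination of the parameters.

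Let $\mathbf P$ be the joint law of the parameters and the data when $r\sim\pi$ and $\theta$ has an arbitrary distribution independent of $r$. Let $\mathcal I(\xi)$ be the mutual information between $r$ and the data, which is the expected information gain of \citet{Lindley}. Criteria like $\Phi$ are usually derived from $\mathcal I$ by a normal approximation \citep{CV}. For independent replications of a regular experiment this approximation is a theorem \citep{CB}. The next result needs no normal approximation.

\begin{thm}
\label{dopt}
Assume Conditions A, B and C. For every design $\xi\subset\cX$ and all $x,t\ge0$ the following hold.
\begin{enumerate}
\item[(a)] $|\mathcal I(\xi)-\Phi(\xi)|\le C$.
\item[(b)] $\mathbf P\big(\pi(\cC_x)>e^{-\Phi(\xi)+t}\big)\le C(1+x)^{p/2}e^{-t/C}$.
\item[(c)] Every data-dependent set $\cC\subset\cR$ with measurable graph satisfies
\[
\mathbf P\big(r\in\cC,\ \pi(\cC)\le e^{-\Phi(\xi)-t}\big)\le Ce^{-t/C}.
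\]
\item[(d)] $\Phi(\xi)\le\max_{r\in\cR}\frac12\log\det\big(I+M(\xi,r)\big)\le\Phi(\xi)+C$.
\end{enumerate}
\end{thm}

By (b), likelihood ratio regions typically have volume $O(e^{-\Phi(\xi)})$. By (c), no method gives valid regions of smaller order. Part (d) bears on locally optimal designs: a design with a large determinant at one guessed value has a correspondingly large information gain over the whole box.

\section{Unbounded design spaces}
\label{sec:6}

The covariance \eqref{ou} is analytic in $r$ and satisfies Conditions B and C on $\mathbb R^d$. Nevertheless Theorem \ref{main} fails there, and we can say by how much.

\begin{thm}
\label{unbounded}
Consider the OU sheet \eqref{ou} on $\mathbb R^d$, $d\ge2$, with $r\in\cR$. Let $\xi$ range over all $n$-point designs in $\mathbb R^d$, and let $T$ range over all estimators with values in $\mathbb R\times\cR$. For all sufficiently large $n$,
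\begin{align*}
c\log\log n&\le\sup_\xi\inf_T\sup_{\vartheta}\EE_\vartheta\KL(\vartheta,T)\\
&\le\sup_\xi\sup_\vartheta\EE_\vartheta\KL(\vartheta,\widehat\vartheta)\le C\log\log n .
\end{align*}
\end{thm}

\section{Application to planar designs}
\label{sec:7}

Theorem \ref{dopt} turns determinant estimates into statements about what can be learned from a design. Call a planar design monotonic if its points can be ordered so that both coordinates are nondecreasing. Call it a grid if it is a product of two finite sets, with any spacing.

\begin{thm}
\label{planar}
Consider the OU sheet on a rectangle, with $r=(\sigma^2,\alpha,\beta)\in\cR$, and let $\xi$ have $n$ points.
\begin{enumerate}
\item[(a)] Always $\mathcal I(\xi)\le\frac32\log n+C$.
\item[(b)] If $\xi$ is monotonic or a grid, then $\mathcal I(\xi)\le\log n+C$.
\item[(c)] Suppose that $\xi$ contains $\lfloor n/3\rfloor$ points on a horizontal line, $\lfloor n/3\rfloor$ points on a vertical line, and a $k\times k$ grid with $k=\lfloor\sqrt{n/3}\rfloor$. Then $\mathcal I(\xi)\ge\frac32\log n-C$.
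\item[(d)] The bound in (c) also holds if, for some $r\in\cR$, $\det M(\xi,r)$ is at least half of its supremum over $n$-point designs.
\end{enumerate}
\end{thm}

So confidence regions from monotonic sets or grids typically have volume at least of order $n^{-1}$. A grid with two transects reaches $n^{-3/2}$, the best order for any design and any method.

\section{Conclusions}
\label{sec:8}

For OU sheets, and for Mat\'ern fields of known smoothness, on a bounded region and with covariance parameters in a compact box, ML estimation is rate optimal on every design. In the same setting the regularized D-criterion ranks all designs correctly up to a bounded error. The proofs use compactness and give no numerical constants. They do not cover unknown smoothness, unknown axes of anisotropy, or designs chosen sequentially from the data.

\appendix
\section{Appendix}

\subsection{Two lemmas on analytic families}

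Let $\cO_q$ be the ring of germs of holomorphic functions at $0\in\mathbb C^q$, with maximal ideal $\mathfrak m$. We use three classical facts \citep{GR}.
\begin{itemize}
\item $\cO_q$ is Noetherian.
\item Krull's theorem: every submodule $\mathcal M\subset\cO_q^m$ equals $\bigcap_k(\mathcal M+\mathfrak m^k\cO_q^m)$.
\item Weierstrass division: if $g(0,\ldots,0,z_q)$ vanishes to finite order $e\ge0$, then every germ is a multiple of $g$ plus a polynomial in $z_q$ of degree less than $e$ over $\cO_{q-1}$.
\end{itemize}

Call $\mathcal F\subset\cO_q^m$ \emph{tame} if $\mathcal F\subset\{F(w,\cdot):w\in\mathcal W\}$, where $\mathcal W$ is a compact subset of some $\mathbb C^l$ and $F$ is holomorphic near $\mathcal W\times\{0\}$. Subsets, finite unions, and elementwise sums and products of tame sets are tame. The members of a tame set extend to a common polydisc with a common bound.

Say that $\mathcal F$ has \emph{property (P)} if there are an integer $N$ and a tame set $\mathcal G\subset\cO_q$ such that the following holds. Every finite $S\subset\mathcal F$ has a subset $S_0$ of size at most $N$ such that each member of $S$ is a linear combination of $S_0$ with coefficients in $\mathcal G$.

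\begin{lem}
\label{basis}
Every tame set has property (P).
\end{lem}

\begin{proof}
Property (P) is preserved by finite unions and by invertible linear changes of $z$. We also use the following reduction. Suppose that $\mathcal F'$ has property (P), and that every finite $S\subset\mathcal F$ has a subset $S_1$ of bounded size such that each $f\in S$ can be written as
\[
f=f'+\sum_{g\in S_1}h_gg,\qquad f'\in\mathcal F',
\]
with the $h_g$ in a fixed tame set. Then $\mathcal F$ has property (P). Indeed, apply (P) to $\{f':f\in S\}$, obtaining generators $f_1',\ldots,f_N'$, and take $S_0=S_1\cup\{f_1,\ldots,f_N\}$. The new coefficients are sums of boundedly many products of members of fixed tame sets.

We argue by induction on $q$ and, for fixed $q$, on $m$. If $q=0$ and $m=1$, choose an element of $S$ of largest modulus and let $\mathcal G$ be the closed unit disc.

If $m>1$, apply the case $(q,1)$ to the first components of the members of $S$. Subtracting the corresponding combinations leaves vectors with first component zero, all in a fixed tame set. The case $(q,m-1)$ and the reduction finish this step.

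Now let $m=1$ and $q\ge1$. By compactness we may assume that $\mathcal W$ is an arbitrarily small closed ball about a point $w_0$. Write $F(w,z)=\sum_\gamma c_\gamma(w)z^\gamma$. For some $D$, the germs at $w_0$ of the $c_\gamma$ with $|\gamma|\le D$ generate the same ideal as all the $c_\gamma$. Krull's theorem in the variables $(w,z)$ then gives
\[
F(w,z)=\sum_{|\gamma|\le D}c_\gamma(w)H_\gamma(w,z)
\]
with $H_\gamma$ holomorphic near $(w_0,0)$. Replace the terms of $H_\gamma$ of degree at most $D$ in $z$ by $z^\gamma$. This changes neither the part of the sum of degree at most $D$ nor the part of higher degree. So we may assume that $H_\gamma=z^\gamma+O(|z|^{D+1})$.

For $v=(w,b)$ put $G(v,z)=\sum_{|\gamma|\le D} b_\gamma H_\gamma(w,z)$. Every member of $\mathcal F$ has the form $\rho\,G(v,\cdot)$, with $\rho\ge0$ bounded and $v$ in the compact set $\mathcal W\times\{|b|=1\}$. On this set $G(v,\cdot)$ is never the zero germ. By compactness again, it suffices to treat $v$ in a small closed ball about a point $v_0$ of this set.

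After a linear change of $z$, the function $G(v_0,0,\ldots,0,z_q)$ vanishes to finite order $e$. Weierstrass division in the variables $(v,v',z)$ at $(v_0,v_0,0)$ gives
\[
G(v,z)=U(v,v',z)\,G(v',z)+\sum_{j<e}R_j(v,v',z_1,\ldots,z_{q-1})\,z_q^j .
\]
Given $S$, choose its member $g=\rho'G(v',\cdot)$ with the largest scalar $\rho'$. We may assume $\rho'>0$. Every $f=\rho\,G(v,\cdot)\in S$ satisfies
\[
f=\frac\rho{\rho'}\,U(v,v',\cdot)\,g+\sum_{j<e}\rho R_j(v,v',\cdot)\,z_q^j .
\]
Since $\rho/\rho'\le1$, the coefficient of $g$ lies in a fixed tame set. The vectors $(\rho R_j)_{j<e}$ lie in a fixed tame subset of $\cO_{q-1}^e$, which has property (P) by induction. As $\cO_{q-1}\subset\cO_q$, the set of possible remainders has property (P), and the reduction applies.
\end{proof}

\begin{lem}
\label{expand}
Let $\mathcal W\subset\mathbb R^l$ and $\mathcal Z\subset\mathbb R^q$ be compact boxes, and let $a$ be an $\mathbb R^m$-valued real analytic function near $\mathcal W\times\mathcal Z$. There are an integer $N$, a lattice $\Omega\subset\mathbb R^q$, constants $C_k$ and a complex neighbourhood $\widetilde{\mathcal W}$ of $\mathcal W$ such that expansions
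\begin{equation}
\label{exp}
a(w,z)=\sum_{j=1}^N\sum_{\omega\in\Omega}t_{j\omega}(w)\,e^{\ii\omega^\top z}a(w_j,z),\qquad z\in\mathcal Z,
\end{equation}
with $|t_{j\omega}(w)|\le C_k(1+|\omega|)^{-k}$ for all $k$, exist in the following two situations.
\begin{enumerate}
\item[(a)] Every nonempty finite $S\subset\mathcal W$ contains points $w_1,\ldots,w_N$, not necessarily distinct, such that \eqref{exp} holds for all $w\in S$.
\item[(b)] There are $w_1,\ldots,w_N\in\mathcal W$ such that \eqref{exp} holds for all $w\in\widetilde{\mathcal W}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) At each $z_0\in\mathcal Z$ the germs of the functions $a(w,\cdot)$ form a tame set. Lemma \ref{basis} gives identities $a(w,z)=\sum_jh_j(z)a(w_j,z)$ with boundedly many $w_j\in S$. They hold on a polydisc about $z_0$ on which the $h_j$ are holomorphic and bounded. Neither the polydisc nor the bound depends on $S$ or $w$.

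Cover $\mathcal Z$ by finitely many of these polydiscs with halved radii, and glue the identities by a smooth partition of unity. The resulting coefficients are supported inside a fixed cube. By Cauchy's estimates their derivatives of each order are uniformly bounded. Expanding them in Fourier series gives \eqref{exp}.

(b) Fix $(w_0,z_0)\in\mathcal W\times\mathcal Z$. The module $\mathcal M$ generated by the germs at $z_0$ of all $a(w,\cdot)$, $w\in\mathcal W$, is generated by finitely many of them, say $a(w_j,\cdot)$. For each $k$, the $k$-jet of $a(w,\cdot)$ at $z_0$ lies in the finite dimensional space of $k$-jets of $\mathcal M$. This is true for $w\in\mathcal W$, and so for all complex $w$ near $w_0$ by the identity theorem. The coordinates of this jet in a basis are holomorphic in $w$.

Thus, modulo terms of order $k+1$ in $z-z_0$, the germ $a$ is a combination of the $a(w_j,\cdot)$ with coefficients holomorphic in $(w,z)$. Krull's theorem gives an exact identity $a(w,z)=\sum_jh_j(w,z)a(w_j,z)$ near $(w_0,z_0)$. Glue in $z$ as in (a), and cover $\mathcal W$ by finitely many of the resulting neighbourhoods of $w_0$.
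\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\Sigma$ be the matrix of the reference kernel $K$ on $\xi$. Identify a complex function $F$ on $\xi^2$ with a matrix, and put
\[
\|F\|:=\|\Sigma^{-1/2}F\Sigma^{-1/2}\|_{\rm F},\qquad \Delta(r,r'):=\|K_r-K_{r'}\|,
\]
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Let $\mathcal B(r,R)=\{r'\in\cR:\Delta(r,r')\le R\}$. By Condition B, replacing $\Sigma$ by any $\Sigma_r$ changes the norm by a bounded factor.

Let $D_\omega=\mathrm{diag}(e^{\ii\omega^\top x_j})$. Condition C says that $\|\Sigma^{-1/2}D_\omega\Sigma^{1/2}\|_{\rm op}^2\le b(1+|\omega|)^\nu$. Applying this on both sides of $F$ gives, with $z=(x,y)$,
\begin{equation}
\label{mult}
\|e^{\ii\omega^\top z}F\|\le C(1+|\omega|)^\nu\|F\|,\qquad\omega\in\mathbb R^{2d}.
\end{equation}

\emph{Step 1: decomposition.} Let $\vartheta_0=(\theta_0,r_0)$, and let $Z=\Sigma_{r_0}^{-1/2}(Y-\theta_0\mathbf 1)$, a standard normal vector. Put
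\[
B_r=\Sigma_{r_0}^{-1/2}\Sigma_r\Sigma_{r_0}^{-1/2},\qquad A_r=I-B_r^{-1},\qquad \chi(A)=Z^\top AZ-\tr A .
\]
By Condition B, the matrices $B_r$, $B_r^{-1}$ and their derivatives of each order are bounded in operator norm. Hence
\begin{equation}
\label{kl}
\kappa(r):=\KL\big(\vartheta_0,(\theta_0,r)\big)=\tfrac12\tr\big(\log B_r+B_r^{-1}-I\big)\asymp\Delta(r,r_0)^2 .
\end{equation}
Let $e$ be the unit vector along $\Sigma_{r_0}^{-1/2}\mathbf 1$. Put $\zeta(r)=e^\top B_r^{-1}Z/(e^\top B_r^{-1}e)^{1/2}$ and $h=(\theta-\theta_0)(\mathbf 1^\top\Sigma_r^{-1}\mathbf 1)^{1/2}$. Then $\KL(\vartheta_0,\vartheta)=\kappa(r)+h^2/2$ and
\begin{equation}
\label{lr}
\ell(\vartheta)-\ell(\vartheta_0)=\tfrac12\chi(A_r)-\kappa(r)+h\zeta(r)-h^2/2 .
\end{equation}
Since $h\zeta-h^2/4\le\zeta^2$, we obtain
\begin{equation}
\label{Wbound}
W\le\tfrac12\sup_r\{\chi(A_r)-\kappa(r)\}+\sup_r\zeta(r)^2 .
\end{equation}

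For a smooth vector-valued function $f$, the fundamental theorem of calculus in each coordinate gives
\begin{equation}
\label{sob}
\sup_\cR|f|\le C\sum_{\gamma\in\{0,1\}^p}\int_\cR|\partial^\gamma f(r)|\,\mathrm dr .
\end{equation}
The derivatives of $\zeta$ are centred Gaussian with bounded variances. By \eqref{sob} and Minkowski's inequality, the $L^k$ norm of $\sup|\zeta|$ is at most $C\sqrt k$ for every $k\ge1$. So $\sup\zeta^2$ has an exponential tail.

\emph{Step 2: expected suprema.} We claim that for $R\ge1$,
\begin{equation}
\label{width}
\EE\sup_{r\in\mathcal B(r_0,R)}|\chi(A_r)|+\EE\sup_{r\in\mathcal B(r_0,R)}|A_rZ|\le CR .
\end{equation}
By continuity and monotone convergence it suffices to consider a finite set $S\subset\mathcal B(r_0,R)$. Let $a=(a_1,\ldots,a_m)$ be as in Condition A. Apply Lemma \ref{expand}(a) to the function $a(r,z)-a(r',z)$ on $\cR^2\times\cX^2$ and to the set $S\times\{r_0\}$. Multiplying the components by $g_1,\ldots,g_m$ and adding gives
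\[
K_r-K_{r_0}=\sum_{j,\omega}t_{j\omega}(r)\,e^{\ii\omega^\top z}(K_{r_j}-K_{r_0}),\qquad r\in S.
\]
The points $r_j$ belong to $S$, so $\|K_{r_j}-K_{r_0}\|\le R$. Use \eqref{mult} and the decay of $t_{j\omega}$ with $k>\nu+2d$. After relabelling, there are complex matrices $E_l$, independent of $r$, such that
\[
B_r-I=\sum_lt_l(r)E_l\quad(r\in S),\qquad|t_l(r)|\le1,\qquad\sum_l\|E_l\|_{\rm F}\le CR .
\]
Every complex matrix satisfies $\EE|\chi(A)|^2\le2\|A\|_{\rm F}^2$ and $\EE|AZ|^2=\|A\|_{\rm F}^2$. So \eqref{sob} gives
\[
\EE\sup_{r\in\cR}|\chi(B_r^{-1}E_l)|+\EE\sup_{r\in\cR}|B_r^{-1}E_lZ|\le C\|E_l\|_{\rm F}.
\]
As $A_r=B_r^{-1}(B_r-I)$, summing over $l$ proves \eqref{width}.

\emph{Step 3: tails.} We use the uniform Hanson-Wright inequality \citep{Adamczak}. For a bounded set $\mathcal A$ of real symmetric matrices and $V=\sup_{A\in\mathcal A}\chi(A)$, it states that
\[
\PP(V>\EE V+y)\le2\exp\Big(-c\min\Big\{\frac{y^2}{(\EE\sup_{\mathcal A}|AZ|)^2},\ \frac y{\sup_{\mathcal A}\|A\|_{\rm op}}\Big\}\Big)
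\]
with an absolute constant $c$.

Put $R_j^2=2^jx$ for $j\ge0$. Suppose that $\chi(A_r)-\kappa(r)>x$, and take the least $j$ with $r\in\mathcal B(r_0,R_j)$. Then $\chi(A_r)>cR_j^2$ by \eqref{kl}. For $x\ge C$, the last inequality, \eqref{width} and $\|A_r\|_{\rm op}\le C$ give
\[
\PP\Big(\sup_{r\in\mathcal B(r_0,R_j)}\chi(A_r)>cR_j^2\Big)\le2e^{-R_j^2/C}.
\]
Sum over $j$ and use \eqref{Wbound}. Small values of $x$ are covered by enlarging $C$. \proofend

\subsection{Proof of Theorem \ref{compare}}

We may assume $\delta<1/4$. Suppose that $|\psi(\vartheta)-\psi(\vartheta_0)|>2\epsilon$. Then $T$ yields a test between $\vartheta_0$ and $\vartheta$ whose two error probabilities sum to at most $2\delta$. By the Bretagnolle-Huber inequality \citep[Chapter 2]{Tsybakov}, this sum is at least $\frac12e^{-\KL(\vartheta_0,\vartheta)}$. Hence $|\psi(\widehat\vartheta)-\psi(\vartheta_0)|>2\epsilon$ implies $2W\ge\KL(\vartheta_0,\widehat\vartheta)\ge-\log(4\delta)$. Now apply Theorem \ref{main}. \proofend

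\subsection{Proof of Theorem \ref{dopt}}

Put $\cD=\max_r\det(I+M(\xi,r))^{1/2}$. We first estimate the volumes of the balls $\mathcal B(r,R)$.

\begin{lem}
\label{volume}
For every design there is a measurable function $L:\cR\to[1,\infty]$, with $\pi(L>\lambda)\le C\lambda^{-1/C}$ for $\lambda\ge1$, such that for all $r\in\cR$ and $R\ge1$,
\begin{align}
\det(I+M(\xi,r))^{1/2}&\ge\cD/L(r),\label{v1}\\
\pi(\mathcal B(r,1))&\ge1/(L(r)\cD),\label{v2}\\
\int_{\mathcal B(r,R)}L^{-1}\,\mathrm d\pi&\le R^p/\cD.\label{v3}
\end{align}
\end{lem}

\begin{proof}
\emph{Step 1: a Bernstein inequality.} By Condition A, $K_r$ is defined for complex $r$ near $\cR$. Let $G(r)$ be the Hermitian Gram matrix of $\partial_1K_r,\ldots,\partial_pK_r$ for the norm $\|\cdot\|$. For $r\in\cR$, Condition B gives $cG(r)\preceq M(\xi,r)\preceq CG(r)$. Let $Q_j(r)$ be the sum of the principal $j\times j$ minors of $I+G(r)$. We claim that, on a connected complex neighbourhood $\widetilde\cR$ of $\cR$ independent of the design,
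\begin{equation}
\label{bern}
\sup_{\widetilde\cR}Q_j\le C\max_\cR Q_j,\qquad j=1,\ldots,p.
\end{equation}

For $J\subset\{1,\ldots,p\}$ of size $k\ge1$ put
\[
F_J(r;z_1,\ldots,z_k)=\det\big[\partial_aK_r(z_b)\big]_{a\in J,\,b\le k}.
\]
The principal minor of $G(r)$ indexed by $J$ is $\|F_J(r)\|^2/k!$, where the norm is the $k$-th Hilbert tensor power of $\|\cdot\|$. By Condition A, $F_J$ is a combination of fixed functions of $(z_1,\ldots,z_k)$ with analytic coefficients. Inequality \eqref{mult} holds in the tensor power with exponent $k\nu$. So Lemma \ref{expand}(b) gives $\sup_{\widetilde\cR}\|F_J\|\le C\max_\cR\|F_J\|$. Each $Q_j$ is a fixed nonnegative combination of $1$ and the $\|F_J\|^2$, and \eqref{bern} follows.

\emph{Step 2: the $Q_j$ are rarely small.} Replace the Hermitian form in $\|F_J\|^2$ by the corresponding bilinear form. This extends $Q_j|_\cR$ to a holomorphic function on $\widetilde\cR$ whose modulus is at most $Q_j$. By \eqref{bern} and Montel's theorem, the extensions of $Q_j/\max_\cR Q_j$ lie in one compact family that does not contain zero.

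For each member $Q$ of this family and each $r\in\cR$, some directional derivative of $Q$ of some order $k\ge0$ is nonzero at $r$. It stays bounded away from zero for nearby members on a ball about $r$. Finitely many such neighbourhoods cover all pairs $(Q,r)$. A real function on an interval with $|f^{(k)}|\ge c$, $k\ge1$, satisfies $|f|\le\epsilon$ on a set of length at most $C\epsilon^{1/k}$. Applying this along lines gives $\pi(Q_j\le\epsilon\max_\cR Q_j)\le C\epsilon^{1/C}$. Hence
\[
L_0(r):=1+\frac1{\mathrm{dist}(r,\partial\cR)}+\sum_{j=1}^p\Big(\frac{\max_\cR Q_j}{Q_j(r)}\Big)^{1/2}
\]
satisfies $\pi(L_0>\lambda)\le C\lambda^{-1/C}$.

\emph{Step 3: local coordinates.} Fix $r_1$ with $L_0(r_1)\le\lambda$, and consider the Hilbert space valued holomorphic map
\[
\Psi(u)=(u,\ K_{r_1+u}-K_{r_1}).
\]
After a real rotation of $u$ we have $\partial_j\Psi(0)=s_jf_j$, where the $f_j$ are real and orthonormal and $s_1\ge\cdots\ge s_p\ge1$. Then $Q_j(r_1)\asymp(s_1\cdots s_j)^2$. In particular,
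\begin{equation}
\label{prod}
c\cD/\lambda\le s_1\cdots s_p\asymp\det(I+M(\xi,r_1))^{1/2}\le\cD .
\end{equation}
Consider any $j$ functions of the form $\langle\Psi,f\rangle$ with $\|f\|=1$. Every $j\times j$ minor of their Jacobian has modulus at most $Q_j(r_1+u)^{1/2}$. By \eqref{bern}, this is at most $C\lambda s_1\cdots s_j$ on a complex ball of fixed radius.

Put $y_a=\langle\Psi,f_a\rangle$ and $J_j=\det[\partial_by_a]_{a,b\le j}$, with $J_0=1$. Since $J_j(0)=s_1\cdots s_j$, Cauchy's estimate gives $|J_j|\ge s_1\cdots s_j/2$ for $|u|\le c/\lambda$. On this ball define holomorphic vector fields $V_j$ by
\[
V_j=\partial_j+\sum_{b<j}c_{jb}\partial_b,\qquad V_jy_a=0\quad(a<j).
\]
They are real at real points, and $c_{jb}(0)=0$. Cramer's rule gives $|c_{jb}|\le C\lambda$.

For a unit vector $f$, a column operation shows that $J_{j-1}\langle V_j\Psi,f\rangle$ is the Jacobian determinant of $(y_1,\ldots,y_{j-1},\langle\Psi,f\rangle)$ in $(u_1,\ldots,u_j)$. Hence $\|V_j\Psi\|\le C\lambda s_j$. On the ball of half the radius, Cauchy's estimate now gives
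\begin{equation}
\label{fields}
|\nabla c_{jb}|\le C\lambda^2,\qquad\|V_j\Psi(u)-s_jf_j\|\le C\lambda^2|u|\,s_j .
\end{equation}

Let $\rho=c_1\lambda^{-2}$ with a small constant $c_1$. For $\eta\in[-\rho,\rho]^p$, let $u(\eta)$ be the point reached from $0$ by following $V_1$ for time $\eta_1$, then $V_2$ for time $\eta_2$, and so on. By \eqref{fields} the path stays in $|u|\le2p\rho$, so $r_1+u\in\cR$. Along it $V_j=\partial_j+O(c_1)$, and the flows have differentials $I+O(c_1)$.

For small $c_1$, the differential of $\eta\mapsto u(\eta)$ is therefore within $1/2$ of $I$. This map is injective, it changes volumes by bounded factors, and its image contains the real ball $|u|\le\rho/2$. Integrating the second bound in \eqref{fields} along the path gives $\Psi(u(\eta))=\sum_js_j\eta_j(f_j+O(c_1))$. So, for small $c_1$,
\begin{equation}
\label{box}
\tfrac12\Big(\sum_js_j^2\eta_j^2\Big)^{1/2}\le\|\Psi(u(\eta))\|\le2\Big(\sum_js_j^2\eta_j^2\Big)^{1/2}.
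\end{equation}

\emph{Step 4: volumes.} By \eqref{box}, the points $r_1+u(\eta)$ with $|\eta_j|\le\rho/s_j$ lie in $\mathcal B(r_1,1)$. With \eqref{prod} this gives
\begin{equation}
\label{lowvol}
\pi(\mathcal B(r_1,1))\ge c\lambda^{-2p}/\cD .
\end{equation}

For an arbitrary $r\in\cR$ let $E_\lambda=\mathcal B(r,R)\cap\{L_0\le\lambda\}$. Divide $\cR$ into at most $C\lambda^{2p}$ cells of diameter at most $\rho/2$. In each cell that meets $E_\lambda$ choose a point $r_1\in E_\lambda$. Every point $r_1+u$ of $E_\lambda$ in that cell satisfies $\|\Psi(u)\|\le|u|+2R\le3R$. By \eqref{box} and \eqref{prod} these points have volume at most $CR^p\lambda/\cD$. Thus
\begin{equation}
\label{upvol}
\pi(E_\lambda)\le C\lambda^{2p+1}R^p/\cD .
\end{equation}

Take $L=C'L_0^{2p+2}$ with a large constant $C'$. Then \eqref{prod} gives \eqref{v1}, and \eqref{lowvol} gives \eqref{v2}. Splitting the integral in \eqref{v3} according to the dyadic size of $L_0$ and using \eqref{upvol} gives \eqref{v3}.
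\end{proof}

We now prove the theorem, writing $r_0$ for the random true parameter.

\emph{Part (d).} We have $\int\log L\,\mathrm d\pi\le C$, so \eqref{v1} gives $\log\cD-C\le\Phi(\xi)\le\log\cD$. In the other parts we may therefore replace $\Phi(\xi)$ by $\log\cD$.

\emph{Part (b).} If $W\le t$, then every $r\in\cC_x$ has $\kappa(r)\le2(t+x)$. So $\cC_x\subset\mathcal B(r_0,R)$ with $R^2=C(1+t+x)$. By the symmetry of $\Delta$, Fubini's theorem and \eqref{v3},
\[
\int\frac{\pi(\mathcal B(r_0,R))}{L(r_0)}\,\pi(\mathrm dr_0)\le\frac{R^p}{\cD}.
\]
Markov's inequality gives
\[
\mathbf P\big(\pi(\cC_x)>e^t/\cD\big)\le\mathbf P(W>t)+\pi(L>e^{t/2})+R^pe^{-t/2},
\]
which proves (b).

\emph{Part (c).} Condition on the trend $\theta_0$, and put
\[
\iota=\ell(\theta_0,r_0)-\log\int e^{\ell(\theta_0,r)}\,\pi(\mathrm dr).
\]
As in the resolvability bound of \citet{Barron}, restrict the integral to $\mathcal B(r_0,1)$ and apply Jensen's inequality. By \eqref{kl}, \eqref{lr} and \eqref{v2},
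\[
\iota\le\log\cD+\log L(r_0)+C-\tfrac12\chi(\bar A),
\]
where $\bar A$ is the average of $A_r$ over $\mathcal B(r_0,1)$. Since $\|\bar A\|_{\rm F}\le C$, the variable $\chi(\bar A)$ has exponential tails. Hence
\begin{equation}
\label{iota}
\mathbf P(\iota>\log\cD+t)\le Ce^{-t/C}.
\end{equation}
The joint law of $r_0$ and the data has density $e^\iota$ with respect to the product of its marginals. Under that product, the event $\{r_0\in\cC,\ \pi(\cC)\le e^{-t}/\cD\}$ has probability at most $e^{-t}/\cD$. Its probability under the joint law is thus at most $\mathbf P(\iota>\log\cD+t/2)+e^{-t/2}$, which proves (c).

\emph{Part (a).} As $\theta_0$ and $r_0$ are independent, conditioning on $\theta_0$ can only increase the mutual information. So $\mathcal I(\xi)\le\mathbf E\iota\le\log\cD+C$ by \eqref{iota}.

Conversely, let $q$ be the posterior density of $r$ with respect to $\pi$, so that $\mathcal I(\xi)=\mathbf E\log q(r_0)$. The posterior mass of $\{r\in\cC_t:q(r)<\cD e^{-t}\}$ is at most $\cD e^{-t}\pi(\cC_t)$. By Theorem \ref{main} and part (b),
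\[
\mathbf P\big(q(r_0)<\cD e^{-t}\big)\le\mathbf P(r_0\notin\cC_t)+\mathbf P\big(\pi(\cC_t)>e^{t/2}/\cD\big)+e^{-t/2}\le Ce^{-t/C}.
\]
Integrating over $t$ gives $\mathcal I(\xi)\ge\log\cD-C$. \proofend

\subsection{Proof of Theorem \ref{unbounded}}

\emph{Upper bound.} Conditions B and C hold on $\mathbb R^d$, so only Step 2 in the proof of Theorem \ref{main} needs to be changed.

Let $\varphi$ be a smooth even function, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $H\ge1$ put $z=(x-y)/H$ and $\widetilde K_r=K_r\prod_j\varphi(z_j)$. The function $(1-\varphi(u/H))e^{-\alpha_j|u|}$ and its second derivative have $L^1$ norm at most $Ce^{-cH}$. Its Fourier transform is therefore bounded by $Ce^{-cH}/(1+\omega^2)$. Comparing spectral densities gives
\[
\pm(K_r-\widetilde K_r)\preceq Ce^{-cH}K\preceq n^{-1}K
\]
for $H=C\log n$. So replacing $K_r$ by $\widetilde K_r$ changes $B_r-I$ by $O(1/n)$ in operator norm. In the factorization $A_r=B_r^{-1}(B_r-I)$ this error contributes at most $C(1+|Z|^2/n)$ to each supremum in \eqref{width}. It changes distances by $O(1)$.

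Divide $\cR$ into at most $CH^d$ cells, on each of which $\alpha_j=\bar\alpha_j+v_j/H$ with $0\le v_j\le1$. On a cell, \eqref{split} gives
\[
\widetilde K_r(x,y)=\sigma^2g(x,y)\prod_{j=1}^d\Big(\cosh(v_jz_j)-\frac{\sinh(v_jz_j)}{z_j}\,|z_j|\Big),
\]
where $g$ does not depend on $r$ and vanishes unless $z\in[-2,2]^d$. After expanding the product, the analytic coefficients are functions of $(\sigma^2,v,z)$ that depend neither on $H$ nor on the cell. Lemma \ref{expand}(a) thus applies to the differences $\widetilde K_r-\widetilde K_{r'}$ within a cell, with uniform constants. Since $H\ge1$, inequality \eqref{mult} also holds for the present $z$.

If the cell meets $\mathcal B(r_0,R)$, choose $r'$ in the intersection, and treat $K_{r'}-K_{r_0}$ as one additional term $E_l$. The argument of Step 2 then proves \eqref{width} on the intersection. Step 3 on each cell and a union bound give
\[
\PP(W>x)\le C(\log n)^de^{-x/C}.
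\]
Hence $\EE\KL(\vartheta_0,\widehat\vartheta)\le2\EE W\le C\log\log n$.

\emph{Lower bound.} Fix an interior point of $\cR$, at which $(\alpha_1,\alpha_2)=(a,b)$, say. Keep $\theta$ and the other parameters fixed. Put
\[
H=\tfrac15\log n,\qquad J=\lfloor H^{1/4}\rfloor,\qquad\tau_j=jH^{-1/3},\qquad N=\lceil\tfrac14e^{4H}\log J\rceil .
\]
Let $r_j$ have $(\alpha_1,\alpha_2)=(ae^{\tau_j},be^{-\tau_j})$, for $j=1,\ldots,J$. For large $n$ these points lie in $\cR$, and $2JN\le n$.

For each $j$ take $N$ pairs of sites with lag $H(e^{-\tau_j}/a,\,e^{\tau_j}/b,\,0,\ldots,0)$, and add single sites to reach $n$ points. Under $r_i$ a pair of type $j$ has correlation $\exp(-2H\cosh(\tau_i-\tau_j))$. This equals $e^{-2H}$ if $i=j$, and is at most $\exp(-2H-H^{1/3})$ otherwise.

The divergence between bivariate normal laws that differ only in their small correlations $\varrho,\varrho'$ is $(\frac12+o(1))(\varrho-\varrho')^2$. As the pairs and single sites are moved far apart, the divergences converge to the sums over the pairs. We can therefore arrange that the divergence between $r_i$ and $r_j$ is $(\frac14+o(1))\log J$ for all $i\ne j$.

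By Fano's inequality \citep[Chapter 2]{Tsybakov}, every rule for selecting one of these $J$ laws has maximal error probability at least $1-(\max\KL+\log2)/\log J$. This exceeds $1/2$ for large $n$. Given an estimator $T$, select the $r_j$ nearest to it in the pseudometric $\Delta$. By \eqref{kl} and the triangle inequality, a wrong selection forces $\KL(\vartheta,T)\ge c\log J\ge c\log\log n$. \proofend

\subsection{Proof of Theorem \ref{planar}}

Consider points $s_1<\cdots<s_k$ on a line, and put $\Gamma=[e^{-\alpha|s_i-s_j|}]$ and
\[
S=I-\alpha\,\Gamma^{-1/2}(\partial_\alpha\Gamma)\Gamma^{-1/2}.
\]
The spectral density $f$ satisfies $f-\alpha\partial_\alpha f=2\alpha^2f/(\alpha^2+\omega^2)$, so $0\preceq S\preceq2I$. With $u_i=\alpha(s_{i+1}-s_i)$, the Markov property gives $\det\Gamma=\prod_i(1-e^{-2u_i})$. Since $2u/(e^{2u}-1)=u\coth u-u\ge1-u$,
\begin{equation}
\label{line}
\tfrac12\|S\|_{\rm F}^2\le\tr S=1+\sum_i\Big(1-\frac{2u_i}{e^{2u_i}-1}\Big)\le1+\alpha(s_k-s_1).
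\end{equation}

We compute $M$ in the coordinates $(\log\sigma^2,\log\alpha,\log\beta)$. This changes $\det M$ and $\det(I+M)$ by bounded factors. By Theorem \ref{dopt} it suffices to estimate these determinants.

(a) Condition B gives $M\preceq CnI$.

(b) On a monotonic set the covariance is $\sigma^2e^{-|v_i-v_j|}$, where $v_i=\alpha x_i^{(1)}+\beta x_i^{(2)}$. By \eqref{line} the information in the direction $(1,-1,-1)$ is bounded. Hence $\det(I+M)\le Cn^2$.

On an $n_1\times n_2$ grid the covariance matrix is a Kronecker product. The derivatives of $\Sigma_r$ in the directions $(1,-1,0)$, $(1,0,-1)$ and $(1,0,0)$, multiplied on both sides by $\Sigma_r^{-1/2}$, have the forms $S\otimes I$, $I\otimes S$ and $I$. The information in these directions is $O(n_2)$, $O(n_1)$ and $O(n)$. Hadamard's inequality in this basis gives $\det(I+M)\le Cn^2$.

(c) Deleting observations cannot increase $M$. For a subdesign with $n'$ points and covariance matrix $\Sigma'$, the Cauchy-Schwarz inequality therefore gives
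\[
v^\top Mv\ge\frac{(v^\top\nabla\log\det\Sigma')^2}{2n'}.
\]
By \eqref{line}, for the two lines and the grid the vector $\nabla\log\det\Sigma'/n'$ equals $(1,1,0)$, $(1,0,1)$ and $(1,1,1)$ respectively, up to $O(n^{-1/2})$. These vectors form a basis. So $M\succeq cnI$ on $\cR$ for large $n$. Small $n$ are covered by $\mathcal I\ge0$.

(d) By the proof of (c), the supremum of $\det M(\cdot,r)$ is at least $cn^3$ for large $n$. Apply parts (a) and (d) of Theorem \ref{dopt}. \proofend

\subsection{Proof of Proposition \ref{example}}

The correlation between a grid point and a point of the diagonal part factorizes through the site $(1,1)$. Given the grid, the diagonal observations therefore form an autoregression whose law depends on $r$ only through $\alpha+\beta$. So only the grid carries information in the direction $v=(1,-1)^\top$. By \eqref{line},
\[
v^\top M(\xi_m,r_0)\,v=\frac1{2\alpha_0^2}\|S\otimes I-I\otimes S\|_{\rm F}^2\le Cm .
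\]
Hence $v^\top M^{-1}v\ge|v|^4/(v^\top Mv)\ge c/m$.

The distance $\Delta$ can only decrease on passing to a subdesign. So every subdesign with $n'$ points satisfies
\[
|\log\det\Sigma'_r-\log\det\Sigma'_{r_0}|\le C\sqrt{n'}\,\Delta(r,r_0).
\]
The difference on the left is $m^2\log(\alpha\beta/\alpha_0^2)+O(m)$ for the grid. It is $m^2\log((\alpha+\beta)/(2\alpha_0))+O(1)$ for the diagonal part. Thus
\[
|\alpha\beta-\alpha_0^2|+|\alpha+\beta-2\alpha_0|\le C\big(1+\Delta(r,r_0)\big)/m .
\]
The same bound follows for $(\alpha-\beta)^2=(\alpha+\beta)^2-4\alpha\beta$. Theorem \ref{main} and \eqref{kl} give $\PP(\Delta(\widehat r,r_0)>y)\le Ce^{-y^2/C}$. Consistency and the stated tail bound follow. A standard normal limit is incompatible with this tail bound, because the standard error is at least $c/\sqrt m$. \proofend

\end{document}
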